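\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title{Anchored LAMA-Net: A Nonconvex Reconstruction Network\\ That Is Stable Uniformly in Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unrolled reconstruction networks such as LAMA-Net are designed to approach stationary points of a learned nonconvex model, and their convergence is offered as the reason for their stability. We show that convergence is not enough, and we give an architecture for which stability can be proved. It uses a prescribed schedule and a vanishing skip connection, or anchor, from the initial reconstruction to every phase. For almost every choice of two arbitrarily small offsets, and near almost every sinogram, the networks of all depths share one Lipschitz constant. They converge, together with their Jacobians, to a $C^1$ map whose values are Clarke stationary points of the original nonsmooth model. The result holds for every coercive model with definable features whose Jacobian is bounded and Lipschitz. The stationary points may be degenerate or nonisolated, and no genericity is required of the trained weights. In contrast, we construct an unanchored LAMA-Net that converges linearly for every input, but whose limit is discontinuous on a set of inputs of measure arbitrarily close to one.
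\end{abstract}

\section{Introduction}

Many networks for tomographic reconstruction are built by unrolling an optimization algorithm for a variational model with learned regularizers. LAMA-Net, due to Ding, Zhang, Wang, Ye and Chen \cite{lama}, does this with one regularizer for the image and one for the sinogram. Its authors prove that the accumulation points of a subsequence of the iterates are Clarke stationary. They also observe that the network responds well to perturbed data, and they attribute this to convergence. The same expectation motivates much of the work on convergent networks \cite{survey}, since instability is a central concern in learned reconstruction \cite{antun}.

Convergence, however, concerns one sinogram, while stability compares two. For a nonconvex model, the usual bound on the Lipschitz constant of a network is a product over its phases, and it grows without bound with the depth. The implicit function theorem does not help when the limit is degenerate. With sparse views, degeneracy cannot be ruled out, because the data say nothing about a large null space.

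This paper addresses the stability question itself. (i) We introduce Anchored LAMA and prove that, near almost every sinogram, its networks are Lipschitz continuous with a constant independent of the depth (Theorem~\ref{thm:main}). We assume no convexity and nothing about the stationary points of the model. (ii) We prove that the Jacobians converge as well, so that backpropagation through finitely many phases approximates the derivative of the infinitely deep network. (iii) We show that LAMA itself has no such guarantee, even when its whole sequence converges linearly for every input (Theorem~\ref{thm:example}).

The proof of (i) starts from one observation. Add $\frac\eps2\norm{w-b}^2$ to the smoothed objective. A critical point $W(\eps,b)$ with Hessian $H$ then satisfies $H\,\partial_bW=\eps I$. A bounded definable function has bounded derivatives in $b$ as $\eps\to0$, for generic $b$. Hence all eigenvalues of $H$ have modulus at least a constant times $\eps$, however flat the model is. One polynomial schedule is therefore slow enough for every model.

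Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:background} describes the model and the algorithms. Section~\ref{sec:analysis} proves the stability theorem. Section~\ref{sec:networks} contains the counterexample and the consequences for networks. Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

\subsection{Convergence and stability of learned reconstruction}

LAMA belongs to a family of safeguarded smoothing methods with subsequential convergence guarantees \cite{lda,lpam,lama}. Smoothing with a prescribed schedule is studied in \cite{bw}. Whole-sequence convergence of variable smoothing methods has recently been proved under Kurdyka--\L ojasiewicz conditions \cite{tao,xlp}, and counterexamples are given in \cite{tao2}. These results keep the data fixed.

For nonconvex regularizers, the stability results in \cite{oh,sbms} state that critical points for converging data have subsequences that approach critical points for the limiting data. They do not say which critical point an algorithm selects. Lipschitz bounds are available when the objective is constrained to be strongly convex or the iteration to be contractive; see \cite{survey}. Lin and Wu \cite{linwu} study a different question, the stability of the training problem in a deep-layer limit.

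\subsection{Differentiation through iterations and avoidance of saddles}

Derivatives of iterates converge when the iteration contracts near its fixed point \cite{gilbert,bpv}. For smooth objectives with nonisolated critical points, Arbel and Mairal \cite{am} analyze the limit of the gradient flow under a parametric Morse--Bott assumption. A fixed generic perturbation makes a semialgebraic problem nondegenerate \cite{dil}, but it also changes the solutions. These are the closest results that we know. Theorem~\ref{thm:main} needs none of these nondegeneracy hypotheses, and its limits solve the unperturbed problem.

Random initialization avoids strict saddles \cite{lee}, including with vanishing steps \cite{ppw} and for certain nonsmooth problems \cite{dd}. We use the same principle, through an invariant cone. In our setting the negative curvature may vanish in the limit while the positive curvature blows up.

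\subsection{Anchoring}

A vanishing anchor is a classical device for nonexpansive maps \cite{halpern}. A generic anchor underlies the probability-one homotopies of Chow, Mallet-Paret and Yorke \cite{cmy}, where Sard's theorem gives regularity before the end of the path. Our argument quantifies this regularity up to the end. Sinha, Mukherjee and Chaudhury \cite{smc} use contractive anchoring to suppress the degradation of plug-and-play schemes at late iterations.

\section{Background}\label{sec:background}

\subsection{Learnable Dual-Domain Model}

Let $w=(x,z)\in\R^n$ consist of an image and a full sinogram. Given a forward matrix $A$, a view selection matrix $P_0$ and data $s$, the model of \cite{lama} is
\begin{equation}\label{eq:model}
\Phi(w)=f(x,z)+R(x)+Q(z),\qquad f(x,z)=\tfrac12\norm{Ax-z}^2+\tfrac\lambda2\norm{P_0z-s}^2 .
\end{equation}
Here $R(x)+Q(z)=\sum_{i=1}^m\norm{g_i(w)}$, and each learned feature $g_i$ depends on $x$ only or on $z$ only. The smoothed functions $R_\eps,Q_\eps,\Phi_\eps$ are obtained by replacing the norm of each feature with
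\begin{equation}\label{eq:huber}
h_\eps(y)=\max_{\norm{\mu}\le1}\Big\{\ip{\mu}{y}-\frac\eps2\norm{\mu}^2\Big\},\qquad \nabla h_\eps(y)=\frac{y}{\max\{\eps,\norm y\}} .
\end{equation}
By the chain rule for convex functions of $C^1$ maps, $w$ is Clarke stationary for $\Phi$ exactly when
\begin{equation}\label{eq:clarke}
\nabla f(w)+\textstyle\sum_i\nabla g_i(w)^\top\mu_i=0\quad\text{for some }\mu_i\in\partial\norm{\cdot}(g_i(w)).
\end{equation}

We let the problem depend on an input $p$ in an open subset $P$ of a Euclidean space. The main case is $p=s$, but $p$ may also describe the scanned object or the weights. An initialization network supplies a first reconstruction $X(p)\in\R^n$. The symbol $\nabla$ always refers to $w$.

\emph{Definable} means definable in a fixed o-minimal structure on the real field \cite{vdd,vdm}. Semialgebraic functions are definable, and so are networks built from piecewise polynomial, softplus or sigmoid activations, in a suitable structure. We assume the following.
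\begin{itemize}
\item[(A1)] The set $P$ and the maps $s(p)$, $g_i(w;p)$, $X(p)$ are definable. The maps $s$, $g_i$, $\nabla g_i$ are continuous, and $s(p)$, $g_i(0;p)$, $X(p)$ are bounded.
\item[(A2)] The Jacobians $\nabla g_i$ are bounded and Lipschitz in $w$, uniformly in $p$.
\item[(A3)] $\Phi(w;p)\to\infty$ as $\norm w\to\infty$, uniformly in $p$.
\end{itemize}
Conditions (A2) and (A3) are those used in \cite{lama} for fixed $p$. By (A2) and \eqref{eq:huber}, there is $L\ge1$ such that $\nabla\Phi_\eps$ is $(L/\eps)$-Lipschitz for $0<\eps\le1$. The map $X$ need not be continuous. It may be filtered backprojection, or an entire trained LAMA-Net of finite depth.

\subsection{Learned Alternating Minimization Algorithm}

At $(x,z)$, with smoothing parameter $\eps$ and learned steps $\alpha,\hat\alpha,\beta,\hat\beta$, LAMA proposes
\begin{equation}\label{eq:proposal}
\begin{aligned}
\tilde z&=z-\alpha\nabla_zf(x,z), & z^+&=\tilde z-\hat\alpha\nabla Q_\eps(\tilde z),\\
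\tilde x&=x-\beta\nabla_xf(x,z^+),\quad & x^+&=\tilde x-\hat\beta\nabla R_\eps(\tilde x).
\end{aligned}
\end{equation}
Put $\Delta x=x^+-x$ and $\Delta z=z^+-z$. For a fixed $\eta>0$, the proposal is accepted if
\begin{equation}\label{eq:safeguard}
\Phi_\eps(w^+)\le\Phi_\eps(w)-\eta(\norm{\Delta x}^2+\norm{\Delta z}^2),\qquad
\eta\norm{\nabla\Phi_\eps(w)}\le\norm{\Delta x}+\norm{\Delta z}.
\end{equation}
Otherwise LAMA takes an alternating gradient step with line search. It reduces $\eps$ by a fixed factor whenever the gradient is small enough.

\subsection{Anchored LAMA}

Choose offsets $b,d\in\R^n$ and define
\[
F(w;\eps,p,b)=\Phi_\eps(w;p)+\frac\eps2\norm{w-X(p)-b}^2 .
\]
Its gradient is $(2L/\eps)$-Lipschitz. Fix $\eps_1\in(0,1)$ and a schedule satisfying
\begin{equation}\label{eq:schedule}
\eps_k=\eps_1k^{-1/5},\qquad \alpha_-k^{-1/4}\le\alpha_k\le\alpha_+k^{-1/4},\qquad
0<\alpha_-\le\alpha_+\le\min\Big\{\frac{\eps_1}{8L},\frac1{8\norm A}\Big\}.
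\end{equation}
The steps $\alpha_k$ may be learned, but they do not depend on $(p,b,d)$. We write $F_k=F(\cdot;\eps_k,p,b)$.

\begin{algorithm}[htb]
\caption{Anchored LAMA}\label{alg}
\begin{algorithmic}[1]
\STATE $(x_1,z_1)=X(p)+d$
\FOR{$k=1,2,\dots$}
\STATE $z_{k+1}=z_k-\alpha_k\nabla_zF_k(x_k,z_k)$
\STATE $x_{k+1}=x_k-\alpha_k\nabla_xF_k(x_k,z_{k+1})$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The Anchored LAMA-Net of depth $k$ is the map $N_k(p)=w_k$. Each phase has the form of LAMA's fallback step, with one added skip connection from $X(p)$. Only $f$ couples the two blocks, so a phase can be written as
\begin{equation}\label{eq:step}
w_{k+1}=w_k-\alpha_kM_k\nabla F_k(w_k),\qquad M_k=\begin{pmatrix}I&\alpha_kA^\top\\0&I\end{pmatrix}.
\end{equation}

\section{Stability Analysis of Anchored LAMA}\label{sec:analysis}

\begin{definition}
A sequence of networks $N_k$ is \emph{stable uniformly in depth} on a set $U$ if there is $C$ such that $\norm{N_k(p)-N_k(p')}\le C\norm{p-p'}$ for all $p,p'\in U$ and all $k$.
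\end{definition}

We first describe the critical points of $F$ for small $\eps$. We then show that every trajectory follows one branch of critical points, that almost every trajectory follows a branch of local minimizers, and that such branches give stability.

Until Theorem~\ref{thm:main}, we restrict to $\norm b,\norm d<r$ for a fixed $r$. The letters $c,C$ denote positive constants that are independent of $k$ and may change from line to line. Put
\[
\gamma_k=\norm{\nabla F_k(w_k)}.
\]
The \emph{$k$th path} first moves $w$ along the segment from $w_k$ to $w_{k+1}$ with $\eps=\eps_k$, and then lowers $\eps$ to $\eps_{k+1}$.

\begin{lemma}\label{lem:basic}
Each phase is a bi-Lipschitz homeomorphism of $\R^n$. One open ball $B$ contains all iterates for all $(p,b,d)$, and $\sum_k\alpha_k\gamma_k^2<\infty$. Moreover $|\partial_\eps F|\le C$ on $B$, and
\begin{align}
F_k(w_{k+1})&\le F_k(w_k)-\tfrac12\alpha_k\gamma_k^2,\label{eq:descent}\\
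\norm{\nabla F}&\le2\gamma_k+C/k\quad\text{on the $k$th path},\label{eq:path}\\
\gamma_{k+1}^2&\le(1+C_0\alpha_k)\gamma_k^2+Ck^{-7/4},\label{eq:growth}
\end{align}
where $C$ and $C_0\ge1$ are independent of $(p,b,d)$.
\end{lemma}

\begin{proof}
By \eqref{eq:schedule}, $2L\alpha_k/\eps_k\le1/4$ and $\norm{M_k-I}\le1/8$. A phase therefore differs from the identity by a contraction, which gives the first claim. The descent lemma gives \eqref{eq:descent}.

From \eqref{eq:huber} we have $-1/2\le\partial_\eps h_\eps\le0$. Thus $F+m\eps/2$ is nondecreasing in $\eps$ and is at least $\Phi\ge0$. By \eqref{eq:descent}, the sequence $F_k(w_k)+m\eps_k/2$ decreases by at least $\alpha_k\gamma_k^2/2$ in phase $k$. This proves summability. Together with (A1)--(A3) it gives the ball $B$, and the bound on $\partial_\eps F$ follows.

On $B$, lowering $\eps$ within $[\eps_{k+1},\eps_k]$ changes $\nabla F$ by at most $C(\eps_k-\eps_{k+1})/\eps_{k+1}\le C/k$. With the Lipschitz bound for $\nabla F_k$, this gives \eqref{eq:path}.

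By (A2) and the maximum in \eqref{eq:huber}, $F_k+C\norm\cdot^2$ is convex with $C$ independent of $k$. Hence $T=\mathrm{id}-\alpha_k\nabla F_k$ is $(1+C\alpha_k)$-Lipschitz. Applying this to the pair $w_k,Tw_k$ gives $\norm{\nabla F_k(Tw_k)}\le(1+C\alpha_k)\gamma_k$. Since $\norm{w_{k+1}-Tw_k}\le\alpha_k^2\norm A\gamma_k$, we obtain $\gamma_{k+1}\le(1+C\alpha_k)\gamma_k+C/k$. Squaring and using Young's inequality yields \eqref{eq:growth}, because $k^{-2}/\alpha_k\le Ck^{-7/4}$.
\end{proof}

\begin{definition}
A definable subset of $\R^l$ is \emph{thin} if its dimension is less than $l$. A \emph{box} at $q\in\R^l$ is a set $(0,\eps_*)\times U$, where $U$ is a convex open neighborhood of $q$.
\end{definition}

We use these standard facts \cite{vdd,vdm}. Definable sets admit finite cell decompositions compatible with coordinate projections. Thin sets are Lebesgue null and have thin closures, and the boundary of a definable set is thin. A definable function is $C^3$ outside a closed thin set. Derivatives and limits of definable functions are definable. A definable function of $\eps$ has a limit in $[-\infty,\infty]$ as $\eps\downarrow0$. Definable maps do not increase dimension, and $\dim(\overline Y\setminus Y)<\dim Y$ for nonempty definable $Y$.

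The last fact has the following consequence. If $Y\subset(0,1)\times\R^l$ is thin, then $\{q:(0,q)\in\overline Y\}$ is thin in $\R^l$. Every other $q$ has a box disjoint from $Y$.

The next lemma is a weak o-minimal form of the Puiseux theorem with parameters \cite{pawlucki}. Statements of this type are well known, and we include a proof.

\begin{lemma}\label{lem:generic}
Let $\Omega\subset\R^l$ be open and definable, and let $h:(0,1)\times\Omega\to\R^N$ be bounded and definable. Outside a closed thin set, every point of $\Omega$ has a box on which the following hold. The map $h$ is $C^2$, and its $q$-derivatives of order at most two are bounded. The entries of $h$ and $\partial_qh$ are monotone in $\eps$ and converge uniformly as $\eps\downarrow0$.
\end{lemma}

\begin{proof}
Let $\varphi$ range over the entries of $h$ and their $q$-derivatives of order at most two. Outside a thin set, $h$ is $C^3$ and the sign of each $\partial_\eps\varphi$, in $\{-1,0,1\}$, is locally constant. On a box avoiding this set, each $\varphi$ is monotone in $\eps$ and has a definable limit $\varphi_0(q)\in[-\infty,\infty]$. After removing another thin set of $q$, each $\varphi_0$ is locally either finite and continuous, or identically $+\infty$, or identically $-\infty$.

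In the finite case, Dini's theorem gives uniform convergence and boundedness on a smaller box. This case holds for the entries of $h$. If it holds for $\varphi$ of order less than two, then it holds for $\partial_{q_i}\varphi$. Otherwise, by monotone convergence, the integral of $\partial_{q_i}\varphi$ along a short segment in direction $q_i$ would be unbounded, although it is a difference of two values of $\varphi$.
\end{proof}

\begin{lemma}\label{lem:branches}
There is a closed thin set $Z$ such that every $(p_0,b_0)\in P\times\{\norm b<r\}$ outside $Z$ has a box with the following properties.
\begin{itemize}
\item[(a)] The critical points of $F(\cdot;\eps,p,b)$ in $B$ are given by finitely many definable maps $W_j(\eps,p,b)$ with disjoint graphs. The map $X$ is $C^3$, and $F$ is jointly $C^3$ near these critical points.
\item[(b)] The maps $W_j$ and $(\partial_\eps\Phi_\eps)(W_j;p)$ satisfy the conclusions of Lemma~\ref{lem:generic}, with $q=(p,b)$.
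\item[(c)] The Hessian $H$ of $F$ at $W_j$ satisfies $\partial_bW_j=\eps H^{-1}$. Its eigenvalues have moduli in $[c\eps,2L/\eps]$, and the number of negative ones depends only on $j$.
\end{itemize}
\end{lemma}

\begin{proof}
Every $w$ is critical for exactly one offset, namely
\[
\tilde b(\eps,p,w)=w-X(p)+\eps^{-1}\nabla\Phi_\eps(w;p).
\]
Hence $\mathcal C=\{(\eps,p,b,w):w\in B,\ \nabla F=0\}$ has dimension at most that of the $(\eps,p,b)$-space. Take a cell decomposition compatible with $\mathcal C$ and its projection to that space. Above an open cell, $\mathcal C$ consists of finitely many disjoint continuous graphs, since any other cell would have too large a dimension.

The set where $\Phi_\eps(w;p)$ fails to be jointly $C^3$ is thin. So is its image under $(\eps,p,w)\mapsto(\eps,p,\tilde b)$. Outside a thin set, $(p_0,b_0)$ therefore has a box that avoids this image, the nonopen cells, and the points where $X$ is not $C^3$. A box is connected, so it lies in one open cell. This proves (a).

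The finitely many maps in (b) are bounded and definable. Extend them by zero where they are undefined, and apply Lemma~\ref{lem:generic}.

Differentiating $\nabla F(W_j;\eps,p,b)=0$ in $b$ gives $H\,\partial_bW_j=\eps I$. By (b), $\norm{H^{-1}}\le C/\eps$. The number of negative eigenvalues is constant because $H$ is continuous and invertible on the box.
\end{proof}

Fix $(p_0,b_0)\notin Z$, with box $(0,\eps_*)\times U\times\{\norm{b-b_0}<2\rho\}$. From now on $p\in U$, $\norm{b-b_0}<\rho$ and $\eps<\eps_*$. Constants may depend on this box. Define the \emph{regions}
\[
O_j=\{(\eps,p,W_j(\eps,p,b')):\ \norm{b'-b_0}<2\rho\}.
\]
They are finitely many disjoint, relatively closed sets covering the open set $\{w\in B,\ \norm{\tilde b-b_0}<2\rho\}$. Hence they are open. The Hessian of $F$ does not depend on the offset, so Lemma~\ref{lem:branches}(c) applies throughout each region. We call $O_j$ \emph{minimizing} if the Hessian is positive definite there. We say that iterate $k$ lies in $O_j$ if $(\eps_k,p,w_k)\in O_j$.

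The identity
\begin{equation}\label{eq:offset}
\nabla F(w;\eps,p,b)=\eps(\tilde b-b)
\end{equation}
shows that every $w\in B$ with $\norm{\nabla F}<\rho\eps$ lies in a region. Let $V_j(\eps)=F(W_j(\eps,p,b);\eps,p,b)$ be the critical values. Then $V_j'=(\partial_\eps F)(W_j)$ is bounded. On $O_j$ we have
\begin{equation}\label{eq:gap}
|F-V_j|\le\frac{C\norm{\nabla F}^2}{\eps},\qquad |\partial_\eps F-V_j'|\le\frac{C\norm{\nabla F}}{\eps},
\end{equation}
and $F\ge V_j$ if $O_j$ is minimizing. To see this, put $\delta=\tilde b-b$ and integrate along $t\mapsto W_j(\eps,p,b+t\delta)$ to get
\[
F-V_j=\eps\int_0^1t\,\ip{\delta}{\partial_bW_j(\eps,p,b+t\delta)\,\delta}\,dt .
\]
This gives the first bound and the sign. By Lemma~\ref{lem:branches}(b), the function $\partial_\eps F=\partial_\eps\Phi_\eps+\frac12\norm{w-X-b}^2$ changes by at most $C\norm\delta$ along the same curve, which gives the second bound.

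Put $\nu_0=1/(8C_0)$. We use two Lyapunov sequences, whose difference is a multiple of $\gamma_k^2$:
\[
Y_k^\nu=F_k(w_k)+\nu\gamma_k^2,\qquad\nu\in\{0,\nu_0\}.
\]

\begin{lemma}\label{lem:onestep}
There is $k_0$, independent of $(p,b,d)$, with the following property. Suppose that $k\ge k_0$, iterate $k$ lies in $O_j$, and $\gamma_k\le\rho\eps_k/4$. Then iterate $k+1$ lies in $O_j$, and $E_k^\nu=Y_k^\nu-V_j(\eps_k)$ satisfies
\begin{equation}\label{eq:recursion}
E_{k+1}^\nu\le E_k^\nu-ck^{-9/20}|E_k^\nu|+Ck^{-7/4}.
\end{equation}
In particular, $E_k^\nu\le k^{-5/4}$ implies $E_{k+1}^\nu<(k+1)^{-5/4}$.
\end{lemma}

\begin{proof}
By \eqref{eq:path}, $\norm{\nabla F}<\rho\eps$ on the $k$th path when $k$ is large. The path is connected, so it stays in $O_j$. Use \eqref{eq:descent} on its first part, and \eqref{eq:path} and \eqref{eq:gap} on its second. This gives
\[
E_{k+1}^0\le E_k^0-\tfrac12\alpha_k\gamma_k^2+\frac Ck\Big(\gamma_k+\frac1k\Big)\le E_k^0-\tfrac38\alpha_k\gamma_k^2+Ck^{-7/4}.
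\]
Adding $\nu$ times \eqref{eq:growth}, we get $E_{k+1}^\nu\le E_k^\nu-\frac14\alpha_k\gamma_k^2+Ck^{-7/4}$. By \eqref{eq:gap}, $\gamma_k^2\ge c\eps_k|E_k^\nu|$. Since $\alpha_k\eps_k\asymp k^{-9/20}$, this proves \eqref{eq:recursion}.

For large $k$, the right side of \eqref{eq:recursion} is increasing in $E_k^\nu$. At $E_k^\nu=k^{-5/4}$ it equals $k^{-5/4}-ck^{-17/10}+Ck^{-7/4}$, which is less than $(k+1)^{-5/4}$.
\end{proof}

\begin{lemma}\label{lem:capture}
For every $(p,b,d)$ there is $j$ such that, for all large $k$, iterate $k$ lies in $O_j$ and
\begin{equation}\label{eq:track}
|E_k^0|,\ |E_k^{\nu_0}|\le k^{-5/4},\qquad \nu_0\gamma_k^2\le2k^{-5/4}.
\end{equation}
\end{lemma}

\begin{proof}
We first show that $\gamma_k=o(\eps_k)$. Each ratio $|V_i-V_j|/\eps^{5/2}$ has a limit in $[0,\infty]$. Choose $K\ge1$ larger than four times each finite limit, and put $\theta_k=K\eps_k^{5/2}\asymp k^{-1/2}$. Each pair $i,j$ then satisfies one of
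\begin{equation}\label{eq:clusters}
|V_i-V_j|\le\theta_k/4\quad\text{for all large }k,\qquad |V_i-V_j|\ge4\theta_k\quad\text{for all large }k,
\end{equation}
where the critical values are evaluated at $\eps_k$. For large $k$ we also have
\begin{equation}\label{eq:away}
\min_i|Y_k^\nu-V_i|\ge\theta_k/2\quad\Longrightarrow\quad\alpha_k\gamma_k^2\ge c\,\alpha_k\eps_k\theta_k\ge ck^{-19/20}.
\end{equation}
Indeed, either $\gamma_k\ge\rho\eps_k$, or the iterate lies in a region and \eqref{eq:gap} applies.

Fix $\nu$, an index $j$ and a sign, and put $u_k=Y_k^\nu-(V_j(\eps_k)\pm\theta_k)$. Since $\eps_k-\eps_{k+1}\le Ck^{-6/5}$, Lemma~\ref{lem:basic} gives
\[
u_{k+1}\le u_k-\tfrac14\alpha_k\gamma_k^2+Ck^{-6/5}.
\]
We claim that $u_k\le0$ implies $u_{k+1}\le0$ for large $k$. If $u_k\le-\theta_k/4$, this follows from $k^{-6/5}=o(\theta_k)$. If $-\theta_k/4<u_k\le0$, then \eqref{eq:clusters} shows that the hypothesis of \eqref{eq:away} holds, and so $u_{k+1}\le u_k$.

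Consequently, for each $j$, the statement $V_j-\theta_k<Y_k^\nu\le V_j+\theta_k$ is eventually true or eventually false. It cannot be eventually false for every $j$, since \eqref{eq:away} would then contradict $\sum\alpha_k\gamma_k^2<\infty$. Applying this to both values of $\nu$ and subtracting, we find fixed $i,j$ with
\[
|\nu_0\gamma_k^2-(V_i-V_j)|\le2\theta_k\quad\text{for all large }k.
\]
The second alternative in \eqref{eq:clusters} would give $\nu_0\gamma_k^2\ge2\theta_k$, again contradicting summability. Hence $\gamma_k^2\le C\theta_k$, and $\gamma_k=O(k^{-1/4})=o(\eps_k)$.

By \eqref{eq:offset} and Lemma~\ref{lem:onestep}, all late iterates lie in one region $O_j$ and satisfy \eqref{eq:recursion}. When $k$ is large and $|E_k^\nu|>k^{-5/4}$, the last term of \eqref{eq:recursion} can be absorbed, giving
\[
E_{k+1}^\nu\le E_k^\nu-ck^{-9/20}|E_k^\nu| .
\]
If $E_k^\nu<-k^{-5/4}$ for one large $k$, then $E_k^\nu\to-\infty$, which is impossible. If $E_k^\nu>k^{-5/4}$ for all large $k$, then $E_k^\nu$ decays faster than every power of $k$, which is also impossible. So $E_k^\nu\le k^{-5/4}$ for some large $k$, and this persists by Lemma~\ref{lem:onestep}. Finally, $\nu_0\gamma_k^2=E_k^{\nu_0}-E_k^0$.
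\end{proof}

The estimate \eqref{eq:track} gives $\gamma_k\le Ck^{-1/40}\eps_k^3$. This is the accuracy needed in the next two lemmas.

\begin{lemma}\label{lem:saddle}
Fix $(p,b)$. For almost every $d$, the region in Lemma~\ref{lem:capture} is minimizing.
\end{lemma}

\begin{proof}
Let $O_j$ be a region that is not minimizing. Let $H(\eps)$ be the Hessian at $W_j(\eps,p,b)$, and put $|H|=(H^2)^{1/2}$ and $S=H|H|^{-1}$. The matrix $S(\eps)$ is definable and orthogonal. Each entry of $\eps S'(\eps)$ has a limit, which must be zero because $S$ is bounded. Thus $S_k=S(\eps_k)$ satisfies $\norm{S_{k+1}-S_k}\le C/k$.

Consider two trajectories $w_k,w_k'$ that lie in $O_j$ and satisfy \eqref{eq:track} for all $k\ge K$. Put
\[
\xi_k=w_k'-w_k,\qquad\zeta_k=\nabla F_k(w_k')-\nabla F_k(w_k),\qquad q_k=\ip{|H(\eps_k)|^{-1}\zeta_k}{\zeta_k}.
\]
All error terms below are uniform over such pairs. By \eqref{eq:offset}, the values of $\tilde b$ at the two iterates differ by $\zeta_k/\eps_k$, and both are within $o(\eps_k^2)$ of $b$. The second $b$-derivatives of $W_j$ are bounded, so
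\begin{equation}\label{eq:linearize}
\xi_k=H(\eps_k)^{-1}\zeta_k+o(\eps_k)\norm{\zeta_k}.
\end{equation}
By Lemma~\ref{lem:branches}(c), both $\eps_k\norm{\zeta_k}^2$ and $\eps_k\norm{H(\eps_k)^{-1}\zeta_k}^2$ are at most $Cq_k$. With \eqref{eq:linearize}, this gives
\begin{equation}\label{eq:q}
\eps_k(\norm{\xi_k}^2+\norm{\zeta_k}^2)\le Cq_k,\qquad\ip{S_k\xi_k}{\zeta_k}=(1+o(1))q_k .
\end{equation}

Let $\sigma_k=\ip{S_k\xi_k}{\xi_k}$. By \eqref{eq:step}, $\xi_{k+1}=\xi_k-\alpha_kM_k\zeta_k$ with $M_k=I+O(\alpha_k)$. Therefore
\[
\sigma_{k+1}=\sigma_k-2\alpha_k\ip{S_k\xi_k}{\zeta_k}+O(\alpha_k^2+1/k)(\norm{\xi_k}^2+\norm{\zeta_k}^2).
\]
Since $\alpha_k^2+1/k=o(\alpha_k\eps_k)$, it follows from \eqref{eq:q} that, for $K$ large and $k\ge K$,
\[
\sigma_{k+1}\le\sigma_k-\alpha_kq_k\le\sigma_k-c\alpha_k\eps_k|\sigma_k| .
\]
As $\sum\alpha_k\eps_k=\infty$, a negative $\sigma_K$ would force $\sigma_k\to-\infty$. Both trajectories are bounded, so $\sigma_K\ge0$.

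Thus the component of $\xi_K$ in the negative eigenspace of $S_K$ is no longer than its component in the positive eigenspace. The time-$K$ positions of all such trajectories lie on a Lipschitz graph over a subset of a proper subspace, so they form a null set. The first $K-1$ phases are bi-Lipschitz, so the corresponding offsets $d$ also form a null set. Take the union over $j$ and all large $K$.
\end{proof}

\begin{lemma}\label{lem:stable}
Suppose that the trajectory for $(p_0,b_0,d_0)$ ends in a minimizing region $O_j$. There are $K$ and a neighborhood of $(p_0,b_0,d_0)$ on which every iterate $k\ge K$ lies in $O_j$ and satisfies $\nu_0\gamma_k^2\le k^{-5/4}$.

Fix $(b,d)=(b_0,d_0)$, and suppose also that $N_1,\dots,N_K$ are $C^1$ near $p_0$. Then, on a closed ball around $p_0$, all $N_k$ are $C^1$ and converge in $C^1$ norm to $\lim_{\eps\downarrow0}W_j(\eps,\cdot,b_0)$.
\end{lemma}

\begin{proof}
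By Lemmas~\ref{lem:onestep} and~\ref{lem:capture}, for every large $K$, iterate $K$ lies in $O_j$ and $E_K^{\nu_0}<K^{-5/4}$. Both conditions are open in $(p,b,d)$. In a minimizing region, $\nu_0\gamma_k^2\le E_k^{\nu_0}$. So $E_k^{\nu_0}\le k^{-5/4}$ implies $\gamma_k\le\rho\eps_k/4$ for $k\ge K$, if $K$ is large. Induction with Lemma~\ref{lem:onestep} proves the first claim.

Write $w_k=W_j(\eps_k,p,\tilde b_k)$. Then $\norm{\tilde b_k-b}=\gamma_k/\eps_k\to0$ uniformly. By Lemma~\ref{lem:branches}(b), $N_k$ converges uniformly to the stated limit. Since $F$ is $C^3$ on $O_j$, formula \eqref{eq:step} shows that all $N_k$ are $C^1$ on one closed ball around $p_0$.

For $k\ge K$, put
\[
J_k=\partial_pN_k,\quad H_k=\nabla^2F_k(w_k),\quad D_k=\partial_pW_j(\eps_k,p,b),\quad\tilde D_k=(\partial_pW_j)(\eps_k,p,\tilde b_k).
\]
The mixed derivative $\partial_p\nabla F$ does not depend on the offset. Differentiating the equation for $W_j$ therefore gives $(\partial_p\nabla F_k)(w_k)=-H_k\tilde D_k$. Differentiating \eqref{eq:step}, we obtain
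\begin{equation}\label{eq:jacobian}
J_{k+1}-D_k=(I-\alpha_kM_kH_k)(J_k-D_k)+\alpha_kM_kH_k(\tilde D_k-D_k).
\end{equation}
The last term has norm at most $C(\alpha_k/\eps_k)(\gamma_k/\eps_k)\le C\alpha_k\eps_kk^{-1/40}$.

By Lemma~\ref{lem:branches}(c), $\eps_k(\norm v^2+\norm{H_kv}^2)\le C\ip{H_kv}{v}$ for all $v$. Since $\alpha_k=o(\eps_k)$, for large $k$ we have
\[
\norm{(I-\alpha_kM_kH_k)v}^2=\norm v^2-2\alpha_k\ip{H_kv}{v}+O(\alpha_k^2)(\norm v^2+\norm{H_kv}^2)\le(1-c\alpha_k\eps_k)^2\norm v^2 .
\]
Iterating \eqref{eq:jacobian} from a large index $l$ gives
\[
\norm{J_k-D_k}\le\norm{J_l-D_l}\prod_{i=l}^{k-1}(1-c\alpha_i\eps_i)+Cl^{-1/40}+\sum_{i\ge l}\norm{D_{i+1}-D_i}.
\]
The product tends to zero as $k\to\infty$. The last sum tends to zero uniformly in $p$ as $l\to\infty$, because the entries of $D_i$ are monotone in $i$ and converge uniformly. Hence $J_k$ converges uniformly.
\end{proof}

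We can now prove the main result.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3) and \eqref{eq:schedule}. For almost every $(b,d)\in\R^n\times\R^n$, there is an open set $P_*\subset P$, with $P\setminus P_*$ Lebesgue null, such that every point of $P_*$ is the center of a ball on which the following hold.
\begin{itemize}
\item[(i)] Anchored LAMA-Net is stable uniformly in depth:
\[
\sup_{k\ge1}\norm{N_k(p)-N_k(p')}\le C\norm{p-p'}.
\]
\item[(ii)] All $N_k$ are $C^1$. They and their Jacobians converge uniformly to a definable $C^1$ map $N_\infty$ and its Jacobian.
\item[(iii)] The point $N_\infty(p)$ is Clarke stationary for the original model $\Phi(\cdot;p)$, and
\[
\norm{\nabla\Phi_{\eps_k}(N_k(p);p)}\le Ck^{-1/5}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
It suffices to treat $\norm b,\norm d<r$ for each integer $r$. Call $(p,b,d)$ good if $(p,b)\notin Z$ and its trajectory ends in a minimizing region. The latter condition means that $\nabla^2F_k(w_k)$ is positive definite for all large $k$, so it does not depend on the choice of box. The good set is open by Lemma~\ref{lem:stable}. It has full measure by Lemma~\ref{lem:saddle} and Fubini's theorem. Hence, for almost every $(b,d)$, almost every $p$ is good.

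Fix such a pair $(b,d)$. Each $N_k$ is definable, so it is $C^1$ outside a closed thin set. The union of these sets over $k$ is null. At every good $p$ outside this union, Lemma~\ref{lem:stable} gives (ii) on a closed ball. The Jacobians are then bounded on that ball uniformly in $k$, which gives (i).

For (iii), we have $\norm{\nabla\Phi_{\eps_k}(w_k)}\le\gamma_k+C\eps_k\le Ck^{-1/5}$. The vectors $\nabla h_{\eps_k}(g_i(w_k))$ lie in the unit ball, so along a subsequence they converge to vectors $\mu_i$ in that ball. If $g_i(N_\infty(p))\ne0$, then \eqref{eq:huber} shows that $\mu_i$ is the unit vector in its direction. Passing to the limit in $\nabla\Phi_{\eps_k}(w_k)$ gives \eqref{eq:clarke}.

Let $P_*$ be the set of points that have a ball with these properties. It is open and has full measure in $P$.
\end{proof}

\section{LAMA-Net and Anchored LAMA-Net}\label{sec:networks}

\subsection{A convergent LAMA-Net that is unstable}

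The conclusion of Theorem~\ref{thm:main} fails for LAMA, even with a random starting offset. Our example is a three-pixel inpainting problem. Near a saddle, its rescaled iteration is a tent map with a hole that shrinks from phase to phase. Rescaling near a nonminimizing critical point is also used in \cite{li}, where the rescaled map has an attracting cycle.

\begin{theorem}\label{thm:example}
For every $\delta>0$ there are a model \eqref{eq:model} satisfying (A1)--(A3) with $p=s\in(0,1)$, an affine initialization, and constant step sizes with the following properties.
\begin{itemize}
\item[(i)] For every $s$, LAMA accepts every proposal, and its whole sequence converges linearly to a stationary point $w_\infty(s)$.
\item[(ii)] There is a set $\mathcal S\subset(0,1)$ of measure greater than $1-\delta$ such that every $s\in\mathcal S$ is a limit of inputs $s'$ with $\norm{w_\infty(s')-w_\infty(s)}\ge1/2$.
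\end{itemize}
Both properties persist when any sufficiently small offset is added to the initialization.
\end{theorem}

\begin{proof}
\emph{A planar iteration.} Write $t_+=\max\{t,0\}$ and define
\[
\psi(u,v)=\tfrac16u^2+\tfrac49(u^2+u^3)v+\tfrac56v^2-v_+^2+\tfrac13(v-\tfrac14)_+^2 .
\]
Consider $(u',v')=(u,v)-\nabla\psi(u,v)$, started at a small $u_1>0$ and $v_1=u_1^2(\frac32s-1)$. Put $y=v/u^2$. Always $u'=\frac23u\,(1-(\frac43+2u)v)$, and for $v\le1/4$ a direct computation gives
\begin{equation}\label{eq:tent}
y'=\frac{T(y)-u}{(1-(\frac43+2u)u^2y)^2},\qquad
T(y)=\begin{cases}-\frac32y-1,&y\le0,\\ 3y-1,&y\ge0.\end{cases}
\end{equation}
Thus $0<u'\le0.7u$ and $y'=T(y)-u+O(u^2)$ while $|y|\le2$. Let $\mathcal S$ be the set of $s$ for which $|y_k|\le2$ for all $k$. For $s\in\mathcal S$, the iterates converge linearly to $(0,0)$.

Suppose $s\notin\mathcal S$. Since $T\ge-1$, the first exit has $y>2$, and then $2u^2\le v\le1/2$. In this range $0<u'\le\frac23u$. If $v\le1/4$, then $\frac{13}{12}v\le v'\le\frac13$. If $v\ge1/4$, then
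\[
v'=\tfrac23v+\tfrac16-\tfrac49(u^2+u^3)\in[\tfrac14,\tfrac12].
\]
Hence the iterates converge linearly to $(0,1/2)$. In both cases they stay in the rectangle $\mathcal D=[0,2u_1]\times[-u_1,1/2]$.

\emph{The measure of $\mathcal S$.} Let $t=\log u$, and let a dot denote the derivative in $s$. On either branch of \eqref{eq:tent}, for $|y|\le2$,
\[
\dot t'=(1+O(u^2))\dot t+O(u^2)\dot y,\qquad\dot y'=(T'(y)+O(u^2))\dot y+O(u)\dot t .
\]
So the inequality $|\dot t|\le|\dot y|$, which holds initially, is preserved, and $\dot y'=T'(y)(1+O(u))\dot y$. Prescribe the branches taken by $y_1,\dots,y_{k-1}$, and require $|y_i|\le2$ for $i<k$. By induction, the corresponding inputs form an interval on which $y_k$ is monotone. Since $\dot y_1=3/2$ and $\sum u_i\le4u_1$, on this interval we have
\begin{equation}\label{eq:expansion}
|\dot y_k|\ge\textstyle\prod_{i<k}|T'(y_i)|
\end{equation}
when $u_1$ is small. The reciprocals of these products sum to $(\frac23+\frac13)^{k-1}=1$ over all choices of branches. Therefore, for every interval $I$,
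\[
\big|\{s:\ |y_i|\le2\text{ for }i<k,\ y_k\in I\}\big|\le|I| .
\]
The interval $[-1,1/2]$ contains $y_1$ and is invariant under $T$. If the orbit first leaves it at time $k+1$, then $y_{k+1}$ lies in one of two intervals of length $2u_1(0.7)^{k-1}$. Summing over $k$ gives $|\mathcal S|\ge1-14u_1$, which exceeds $1-\delta$ for small $u_1$.

\emph{The set $\mathcal S$ has empty interior.} Suppose it contains an interval. If no $y_k$ vanishes there, then the branches are constant on that interval, and \eqref{eq:expansion} contradicts $|y_k|\le2$. So $y_k=0$ for some $k$ and some $s\in\mathcal S$. Then $y_{k+1}=-1-u_k$, and
\[
y_{k+2}=\tfrac12+\tfrac56u_k+O(u_k^2)\ge\tfrac12+u_{k+2}.
\]
Whenever $\frac12+u\le y\le2$, equation \eqref{eq:tent} gives $y'-\frac12\ge\frac32(y-\frac12)$. The orbit therefore exceeds $2$, a contradiction.

\emph{Realization by LAMA.} Take $x=(x^0,u,v)$, $z\in\R^3$, $A=I$, $P_0z=z^0$, $\lambda=1/2$ and $Q=0$. Use one scalar semialgebraic feature $g(u,v)\ge1$ that is coercive, satisfies (A2), and equals a constant plus $8\psi$ near $\mathcal D$.

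Such a feature is computed by a network with biases and the piecewise quadratic smoothed ReLU of \cite{lda}. On a bounded set, a shifted and rescaled unit computes $t_+^2$, and this gives squares and products. The resulting network is globally Lipschitz. We obtain coercivity by adding large multiples of units that vanish near $\mathcal D$ and grow linearly in $\pm u$ and $\pm v$, and then add a constant to get $g\ge1$.

For $\eps\le1$ we have $R_\eps=g-\eps/2$. Start at $x=z=(s,u_1,v_1)$ with $\eps\le1$, and take $\alpha=\beta=1$ and $\hat\beta=\eta=1/8$. In \eqref{eq:proposal}, the last two entries of $z^+$ equal $(u,v)$, and $\tilde x=z^+$. Thus $(u,v)$ follows the planar iteration. After the first phase $x^0=z^0$, and $z^0-s$ is halved in every later phase.

It remains to check \eqref{eq:safeguard}. Since $\nabla_zf$ is $\frac32$-Lipschitz in $z$, the $z$-update lowers the objective by at least $\frac14\norm{\Delta z}^2$. On $\mathcal D$ we have $\nabla^2\psi\le\frac74I$ almost everywhere, for small $u_1$. So the $x$-update lowers $R_\eps$ by at least $\norm{\nabla\psi}^2$, and it changes $f$ by $\frac12\norm{\nabla\psi}^2-\frac12|\Delta x^0|^2$. Its net decrease is at least $\frac12\norm{\Delta x}^2$. Also
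\[
\nabla_z\Phi_\eps=-\Delta z,\qquad\nabla_x\Phi_\eps=\Delta z-(\Delta x^0,8\Delta u,8\Delta v).
\]
Both tests in \eqref{eq:safeguard} follow. The limits are $x=z=(s,0,0)$ on $\mathcal S$ and $x=z=(s,0,1/2)$ off $\mathcal S$, which proves (i) and (ii).

A small offset changes $u_1$ and the affine function $y_1(s)$ slightly. Only a small interval of inputs then starts outside $[-1,1/2]$. The other initial coordinates did not enter the estimates, so the same proof applies.
\end{proof}

\subsection{Consequences for Anchored LAMA-Net}

In Theorem~\ref{thm:example}, a uniformly distributed input is vulnerable to arbitrarily small perturbations with probability above $1-\delta$. This cannot happen for Algorithm~\ref{alg}.

\begin{corollary}
Let $(b,d)$ be as in Theorem~\ref{thm:main}, and let the input $p$ have a probability density on $P$. For every $\delta>0$ there are $C,r_0>0$ such that, with probability at least $1-\delta$,
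\[
\sup_{k\ge1}\norm{N_k(p+e)-N_k(p)}\le C\norm e\qquad\text{for every $e$ with }\norm e\le r_0 .
\]
\end{corollary}

\begin{proof}
Choose a compact subset of $P_*$ with probability at least $1-\delta$. Cover it by finitely many balls from Theorem~\ref{thm:main} with their radii halved. Take the smallest halved radius and the largest Lipschitz constant.
\end{proof}

With $p=s$, the corollary covers adversarial perturbations of noisy sinograms. With $s=P_0Ap$, it covers small changes of the scanned object, which is the kind of perturbation tested in \cite{lama}. We may also let $p$ range over weights satisfying (A1)--(A3). Theorem~\ref{thm:main}(ii) then shows that, for a finite training set and a $C^1$ loss, the gradient of the depth-$k$ loss converges to the gradient of the infinite-depth loss at almost every weight vector.

The exceptional set cannot be removed for any convergent architecture. Take scalar $x,z$, with $A=P_0=1$, $Q=0$, and $R$ smooth with bounded derivative. Stationarity requires $s=\chi(x)$, where $\chi(x)=x+(1+1/\lambda)R'(x)$. A continuous selection $x(s)$ on $\R$ is injective. It is also onto, because $x(s)-s$ is bounded. Its inverse $\chi$ must then be monotone, which fails if $R$ is sufficiently nonconvex.

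\section{Conclusion}\label{sec:conclusion}

Convergence of LAMA-Net does not imply its stability, even at a typical input. With a prescribed schedule, a vanishing anchor and two generic offsets, the same nonconvex and nonsmooth models give networks that converge and are stable uniformly in depth near almost every input. Their derivatives converge as well.

The Lipschitz constant and the radius in Theorem~\ref{thm:main} depend on the input, and we do not bound them explicitly. The limit is stationary but need not be a local minimizer. We have not optimized the schedule, and its rate $k^{-1/5}$ is slower than the rate $k^{-1/3}$ obtained for variable smoothing in the setting of \cite{bw}. We also leave open whether the anchor can be dropped once the steps are small and prescribed.

\end{document}
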